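# A DIRECT PROOF OF STRONG CONVERGENCE FOR A COMPOSITE RESOLVENT ITERATION IN UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Su and Qin's convergence theorem for zeros of $m$-accretive operators in uniformly smooth Banach spaces. The proof minimizes a weighted mean of the squared distances to the iterates, and uses neither asymptotic regularity of the iterates nor Reich's theorem. We keep the original conditions on the anchoring parameters $\alpha_n$ and assume only that the other parameters converge, with $\lim\beta_n<1$ and $\lim r_n>0$. This covers every case of the original statement except $\beta_n,\gamma_n\to1$, where that statement is false in general. The same proof works in reflexive spaces with a weakly continuous duality map.

*AMS Mathematics Subject Classification (2020):* 47H06, 47H09, 47J25

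*Key words and phrases:* Accretive operator, Halpern iteration, Weighted mean, Uniformly smooth space

## 1. Introduction and Preliminaries

Throughout, $E$ is a real smooth Banach space and $J$ is its duality map. Thus $Jx\in E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, and it is the Gâteaux derivative of $\frac12\|\cdot\|^2$ at $x$. A mapping $T$ is *nonexpansive* if it is 1-Lipschitz, and $F(T)$ is its fixed point set.

A set-valued operator $A$ in $E$ is *accretive* if $\langle y-y',J(x-x')\rangle\ge0$ whenever $y\in Ax$ and $y'\in Ax'$. It is *$m$-accretive* if, in addition, $I+rA$ is onto for all $r>0$. Each resolvent $J_r=(I+rA)^{-1}$ is then a nonexpansive self-map of $E$ with fixed point set $F=A^{-1}(0)$.

Halpern [4] proposed the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$ for a nonexpansive $T$ with a fixed point. Under the conditions

$$
\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad \sum_n|\alpha_{n+1}-\alpha_n|<\infty, \tag{1.1}
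$$

its strong convergence was proved by Wittmann [15] in Hilbert spaces, and by Shioji and Takahashi [12] in a setting that includes uniformly smooth spaces. Kim and Xu [6] and Xu [16] replaced $T$ by resolvents. Su and Qin [13] then considered

$$
\begin{cases}
z_n=\gamma_nx_n+(1-\gamma_n)J_{r_n}x_n,\\
y_n=\beta_nx_n+(1-\beta_n)J_{r_n}z_n,\\
x_{n+1}=\alpha_nu+(1-\alpha_n)y_n,
\end{cases} \tag{1.2}
$$

with $\beta_n,\gamma_n\in[0,1]$ and $r_n>0$. Their Theorem 1 asserts strong convergence to a zero of $A$ when $E$ is uniformly smooth, $F\ne\emptyset$, and the parameters satisfy (1.1) together with

$$
\inf_n r_n>0,\qquad \sum_n\big(|\beta_{n+1}-\beta_n|+|\gamma_{n+1}-\gamma_n|+|r_{n+1}-r_n|\big)<\infty, \tag{1.3}
$$

$$
\kappa_n:=\gamma_n-\beta_n(2-\gamma_n)\in[0,a)\quad\text{for some }a\in(0,1). \tag{1.4}
$$

This statement needs a correction. It allows $\beta_n=\gamma_n=1$, and then $E=\mathbb R$, $A=I$, $x_0=u=1$ gives $x_n\equiv1$, although $F=\{0\}$. The argument following (2.16) in [13] needs $\kappa_n$ to stay away from zero, so (1.4) was presumably meant for $1-\kappa_n$. Theorem 1 below contains that version. It also contains the printed version, apart from the case $\beta_n,\gamma_n\to1$ to which the counterexample belongs.

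The proof in [13] has four stages. It shows that the iterates are approximate fixed points, invokes Reich's theorem [11] on the path $z_t=tu+(1-t)Tz_t$, transfers an inequality from the path to the iterates by a double limit, and applies a lemma on recursive inequalities. Chancelier [2] shortened proofs of this kind by writing the schemes as $x_{n+1}=\alpha_nu+(1-\alpha_n)T_nx_n$, as we shall do. His approach keeps the four stages, as does that of Aoyama and Toyoda [1] for strongly nonexpansive sequences. Reich's theorem itself takes work. Morales's proof [9], presented in [8, Section 3], minimizes an asymptotic distance to the path, finds a fixed point $p$ among the minimizers, and perturbs $p$ towards $u$. It then extracts a convergent subsequence and shows that all subsequential limits agree.

We borrow the minimization and the perturbation from Reich and Morales, but apply them directly to the iterates, averaged with the weights that the recursion supplies. These averages are asymptotically shift invariant, so no estimate of $x_{n+1}-x_n$ is needed. Shift-invariant means along orbits are familiar from nonlinear ergodic theory; see Takahashi [14]. The step that we have not seen elsewhere is inequality (2.4), which gives convergence of the whole sequence at once. The path, the double limit and the comparison of subsequential limits all disappear.

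We use three lemmas and prove each of them. The first two are classical, and Morales's proof of Reich's theorem already relies on them. Recall that $E$ is *uniformly smooth* if $(\|x+th\|-\|x\|)/t$ converges as $t\to0$ uniformly over unit vectors $x,h$. Such a space is reflexive.

**Lemma 1.** *Let $E$ be uniformly smooth and $R>0$. There is a function $\eta\ge0$ with $\eta(t)\to0$ as $t\to0^+$ such that*

$$
\|x+th\|^2\le\|x\|^2+2t\langle h,Jx\rangle+t\eta(t)\qquad(\|x\|,\|h\|\le R,\ \ 0<t<1). \tag{1.5}
$$

*Proof.* Fix $\delta>0$. For $\delta\le\|x\|\le R$, the definition and homogeneity give $\|x+th\|=\|x\|+t\langle h,Jx\rangle/\|x\|+o(t)$ uniformly. On squaring, the remainder $\|x+th\|^2-\|x\|^2-2t\langle h,Jx\rangle$ is uniformly $o(t)$. For $\|x\|<\delta$, the remainder is at most $4\delta Rt+R^2t^2$. Since $\delta$ is arbitrary, the lemma follows. □

The next result is due to Baillon [3]. We prove it by the minimal invariant set method of Kirk [7] and Karlovitz [5].

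**Lemma 2.** *Let $K$ be a nonempty closed bounded convex subset of a uniformly smooth space. Every nonexpansive $T:K\to K$ has a fixed point.*

*Proof.* By weak compactness and Zorn's lemma, we may assume that $K$ is minimal among nonempty closed convex $T$-invariant sets. Fix $y\in K$. The contraction $\frac1ny+(1-\frac1n)T$ has a fixed point $v_n\in K$, and $v_n-Tv_n\to0$. After passing to a subsequence and translating, we have $v_n\rightharpoonup0\in K$.

The continuous convex function $\psi(x)=\limsup_n\|x-v_n\|^2$ satisfies $\psi(Tx)\le\psi(x)$. Its sublevel sets in $K$ are therefore invariant, so by minimality $\psi$ equals a constant $c$ on $K$. For $x\in K$, add (1.5) at the point $x-v_n$ for $h=x$ and $h=-x$:

$$
\|(1+t)x-v_n\|^2+\|(1-t)x-v_n\|^2\le2\|x-v_n\|^2+2t\eta(t).
$$

The first term has lower limit at least $(1+t)^2\|x\|^2$. The second has upper limit $c$, because $(1-t)x\in K$. Hence $(1+t)^2\|x\|^2\le c+2t\eta(t)$ for all $x\in K$. Taking $x=v_m$ and using $\limsup_m\|v_m\|^2=\psi(0)=c$, we get $c\le\eta(t)$. So $c=0$, whence $v_n\to0$ and $T0=0$. □

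To define the averages, put

$$
W_0=1,\qquad W_{k+1}=\frac{W_k}{1-\alpha_k},\qquad w_k=W_{k+1}-W_k=\alpha_kW_{k+1},
$$

and, for a real sequence $\{d_k\}$, put

$$
M_n[d_k]=\frac1{W_n}\sum_{k=0}^{n-1}w_kd_k.
$$

The weights are positive, with total mass $1-1/W_n$. Under (1.1) we have $W_n\uparrow\infty$, so $M_n[d_k]\to d$ whenever $d_k\to d$.

**Lemma 3.** *If (1.1) holds and $\{d_k\}$ is bounded, then $M_n[d_{k+1}-d_k]\to0$.*

*Proof.* Assume $|d_k|\le1$. Since $w_k-w_{k-1}=\alpha_kw_k+(\alpha_k-\alpha_{k-1})W_k$, summation by parts gives

$$
\big|M_n[d_{k+1}-d_k]\big|\le\alpha_{n-1}+\frac{w_0}{W_n}+M_n[\alpha_k]+\sum_{k=1}^{n-1}|\alpha_k-\alpha_{k-1}|\frac{W_k}{W_n}.
$$

Each term tends to zero, the last by dominated convergence. □

## 2. Main Results

**Theorem 1.** *Let $E$ be a uniformly smooth Banach space and $A$ an $m$-accretive operator in $E$ with $F=A^{-1}(0)\neq\emptyset$. Suppose that $\{\alpha_n\}$ satisfies (1.1), and that $\beta_n,\gamma_n\in[0,1]$ and $r_n>0$ satisfy*

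$$
\beta_n\to\beta<1,\qquad\gamma_n\to\gamma,\qquad r_n\to r\in(0,\infty).
$$

*Then, for all $u,x_0\in E$, the sequence $\{x_n\}$ given by (1.2) converges strongly to a point of $F$.*

*Proof.* **Step 1. The limit mapping.** Write (1.2) as

$$
x_{n+1}=\alpha_nu+(1-\alpha_n)T_nx_n,\qquad
T_n=\beta_nI+(1-\beta_n)J_{r_n}\big(\gamma_nI+(1-\gamma_n)J_{r_n}\big), \tag{2.1}
$$

and define $T$ in the same way from $\beta,\gamma,r$. All these mappings are nonexpansive and fix every point of $F$.

If $v=J_rx$, then $(x-v)/r\in Av$, so $v=J_s\big(v+\frac sr(x-v)\big)$ for every $s>0$. Thus $\|J_sx-J_rx\|\le|1-\frac sr|\,\|x-v\|$. As resolvents are nonexpansive, it follows that $T_nx\to Tx$ for every $x$.

Moreover, $F(T)=F$. Indeed, let $Tp=p$ and $v=J_rp$. Since $\beta<1$, we have $p=J_r(\gamma p+(1-\gamma)v)$. Hence $(1-\gamma)(v-p)\in rAp$ and $p-v\in rAv$, and accretivity gives $-(2-\gamma)\|p-v\|^2\ge0$. So $p=J_rp$, that is, $p\in F$.

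**Step 2. Choice of a zero $p$.** For $q\in F$, induction in (2.1) gives

$$
\|T_nx_n-q\|\le\|x_n-q\|\le\max\{\|u-q\|,\|x_0-q\|\}.
$$

We can therefore define, for $z\in E$,

$$
f_n(z)=M_n\big[\|x_{k+1}-z\|^2\big],\qquad f(z)=\limsup_{n\to\infty}f_n(z).
$$

The function $f$ is convex, is Lipschitz on bounded sets, and tends to infinity with $\|z\|$. By reflexivity, its minimizers form a nonempty closed bounded convex set $K$. For fixed $z$,

$$
\|x_{k+1}-Tz\|\le\alpha_k\|u-T_kx_k\|+\|x_k-z\|+\|T_kz-Tz\|=\|x_k-z\|+o(1).
$$

Squaring, averaging and applying Lemma 3, we get $f(Tz)\le f(z)$. Hence $T(K)\subset K$, and Lemma 2 provides a point $p\in F(T)=F$ that minimizes $f$ over $E$.

**Step 3. Convergence to $p$.** Put

$$
a_k=\|x_k-p\|^2,\qquad b_k=\langle u-p,J(x_k-p)\rangle,\qquad p_t=p+t(u-p)\quad(0<t<1).
$$

Subtract $p$ in (2.1) and pair with $J(x_{k+1}-p)$. Since $\|T_kx_k-p\|\,\|x_{k+1}-p\|\le\frac12(a_k+a_{k+1})$, this gives

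$$
a_{k+1}\le\alpha_kb_{k+1}+\tfrac12(1-\alpha_k)(a_k+a_{k+1}),
$$

or equivalently

$$
a_{k+1}\le(1-\alpha_k)a_k+\alpha_k(2b_{k+1}-a_{k+1}).
$$

After multiplication by $W_{k+1}$, this telescopes to

$$
a_n\le\frac{a_0}{W_n}+M_n[2b_{k+1}-a_{k+1}]. \tag{2.2}
$$

Lemma 1, with $x=x_k-p$ and $h=p-u$, gives $\|x_k-p_t\|^2\le a_k-2tb_k+t\eta(t)$ for all $k$. That is,

$$
t(2b_k-a_k)+\|x_k-p_t\|^2\le(1-t)a_k+t\eta(t). \tag{2.3}
$$

Average (2.3), with $k+1$ in place of $k$, and use (2.2):

$$
t\,a_n+f_n(p_t)\le(1-t)f_n(p)+t\eta(t)+\frac{t\,a_0}{W_n}. \tag{2.4}
$$

Both terms on the left are nonnegative. Dropping the first and using the minimality of $p$, we obtain

$$
f(p)\le f(p_t)\le(1-t)f(p)+t\eta(t).
$$

Thus $f(p)\le\eta(t)$ for every $t$, and so $f(p)=0$. Dropping the second term instead now gives $\limsup_na_n\le\eta(t)$ for every $t$. Hence $x_n\to p$. □

Both readings of Su and Qin's theorem follow.

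**Corollary 1.** *Let $E$ and $A$ be as in Theorem 1, and assume (1.1) and (1.3). Suppose that either*

*(a) $\liminf_n\kappa_n>0$, or*

*(b) (1.4) holds, and $\beta_n$ and $\gamma_n$ do not both tend to $1$.*

*Then the sequence given by (1.2) converges strongly to a zero of $A$.*

*Proof.* By (1.3), the limits $\beta$, $\gamma$ and $r>0$ exist. If $\beta=1$, then $\kappa_n\to2(\gamma-1)\le0$. This contradicts (a). Under (1.4) it forces $\gamma=1$, which contradicts (b). So $\beta<1$, and Theorem 1 applies. □

**Remark.** Inequality (2.2) holds with any $q\in F$ in place of $p$. Letting $n\to\infty$ in it gives $\|p-q\|^2\le\langle u-q,J(p-q)\rangle$, that is,

$$
\langle u-p,J(q-p)\rangle\le0\qquad(q\in F).
$$

This is the variational inequality that characterizes the sunny nonexpansive retraction onto $F$, so the limit is the one identified in [13].

We finish with the setting of [13, Theorem 2], to which the same counterexample and correction apply. Let $\varphi$ be a *gauge*, that is, a continuous increasing bijection of $[0,\infty)$, and put $\Phi(t)=\int_0^t\varphi(s)\,ds$. The Gâteaux derivative of $\Phi(\|\cdot\|)$ is $J_\varphi x=\varphi(\|x\|)Jx/\|x\|$, with $J_\varphi0=0$. The space has a *weakly continuous duality map* if some $J_\varphi$ is sequentially weak-to-weak\* continuous.

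**Theorem 2.** *Theorem 1 and Corollary 1 remain true if $E$, instead of being uniformly smooth, is reflexive and has a weakly continuous duality map $J_\varphi$.*

*Proof.* Apart from reflexivity, uniform smoothness was used only for (1.5) with one fixed $h$, and for the conclusion of Lemma 2. We check these two facts.

By the mean value theorem, the first follows if $\langle h,J(v_n+s_nh)-Jv_n\rangle\to0$ whenever $\{v_n\}$ is bounded and $s_n\to0$. Passing to subsequences, we may assume that $v_n\rightharpoonup v$ and $\|v_n\|\to\rho$. Then $\langle h,J(v_n+s_nh)\rangle$ and $\langle h,Jv_n\rangle$ have the same limit, namely $\rho\langle h,J_\varphi v\rangle/\varphi(\rho)$ if $\rho>0$, and $0$ if $\rho=0$.

For the second we use Opial's argument [10]. The contractions in the proof of Lemma 2 give $v_n\rightharpoonup v\in K$ with $v_n-Tv_n\to0$. Put $h=v-Tv$. By bounded convergence,

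$$
\Phi(\|v_n-Tv\|)-\Phi(\|v_n-v\|)=\int_0^1\langle h,J_\varphi(v_n-v+sh)\rangle\,ds\longrightarrow\int_0^1\langle h,J_\varphi(sh)\rangle\,ds=\Phi(\|h\|).
$$

Since $\|v_n-Tv\|\le\|v_n-v\|+o(1)$, this limit is at most zero. Hence $Tv=v$. □
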